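# An EM Algorithm with Births and Merges for Separated Mixtures: Global Convergence and Robustness in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** To fit a mixture to contaminated data, one usually replaces the likelihood by a robust divergence. We show that for separated location mixtures one can keep the likelihood and let the number of components vary. We study the EM algorithm for unit-covariance Gaussian mixtures with a BIC-type penalty, interleaved with births and merges of components. It stops after polynomially many iterations from any initial point. Suppose that $n$ points in $\mathbb R^d$ come from $k$ sub-Gaussian classes with variance proxy at most one, proportions at least $w$, and means separated by a large multiple of $\sqrt{(\log n)/w}$. Suppose also that $n$ exceeds $kd/w$ by logarithmic factors, and that an adversary replaces a fraction $\varepsilon\le cw$ of the points. Then the $k$ heaviest clusters of fitted components recover the means. For isotropic classes, the outliers add an error of order $(\varepsilon/w)\sqrt{\log n}$. This improves to $(\varepsilon/w)\sqrt{\log(w/\varepsilon)}$ when the variance proxy is below a small constant. The algorithm is not given $k$, $w$ or $\varepsilon$.

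**Index Terms.** Adversarial contamination, EM algorithm, global convergence, mixture model, robustness.

## Introduction

The EM algorithm [2] is the standard way of fitting a mixture, and it can be written as a proximal-point method for the log-likelihood [3]. When the number of components is fixed, a single outlier can ruin its output. Al Mohamad and Broniatowski [1] therefore keep the proximal structure and replace the likelihood by a robust criterion. One of their criteria is the density power divergence [4], whose minimizer is
$$\arg\min_\phi\ \int p_\phi^{1+a}-\frac{1+a}{a}\,\frac1n\sum_{i=1}^n p_\phi^a(Y_i),\qquad 0<a\le1. \tag{1}$$
Under conditions which include a good initial point, they prove that the limit points of their iterations are stationary. They illustrate robustness by univariate simulations.

Two difficulties remain. A stationary point may be far from the truth. Moreover, the protection given by (1) weakens with the dimension: for a Gaussian mean in $\mathbb R^d$, a fraction $\varepsilon$ of outliers can cause a bias of order $\varepsilon\sqrt d$, whatever the value of $a$ (Section IV).

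We resolve both difficulties for separated location mixtures, using the likelihood itself. We charge a penalty $\rho$ of order $(d+\log n)\log n$ per component, and we allow EM to create or merge components when this increases the penalized likelihood.

Our main result, Theorem 1, concerns $k$ sub-Gaussian classes with variance proxy at most one, proportions at least $w$, and means separated by a large multiple of $\sqrt{(\log n)/w}$. An adversary who sees the sample replaces $\varepsilon n$ points. We assume that
$$\delta=\frac{\varepsilon}{w}+\frac{(k+\log n)\rho}{wn}$$
is below a small constant. For isotropic classes, with high probability and from every initial point, each mean is then estimated with error at most
$$C\Big(\sqrt{\frac{d+\log n}{wn}}+\delta\sqrt{\log n}\Big).$$
This covers the correctly specified Gaussian likelihood. If the fitted variance exceeds the variance proxy by a large constant factor, the last logarithm becomes $\log(1/\delta)$. Anisotropic classes cost an additional term of order $\sqrt\delta$. Theorem 2 gives a coarser guarantee which needs no separation and allows the outliers to be a majority.

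The reason is that outliers which displace a mean must inflate the variance in some direction. The likelihood then gains by giving them a component of their own. The main work is to show that the adversary cannot exploit this freedom by breaking a true class into many small components.

Hennig [5] showed, for univariate data, that estimating the number of components lets the likelihood isolate gross outliers. His results concern breakdown points of global maximizers. Jung and Gao [6] recently noted that the behavior of the nonparametric maximum likelihood estimator under arbitrary outliers is unclear. The convergence theory of EM includes local guarantees [7], [8], bad local maxima [9], and global results for over-parameterized gradient EM [10] and for univariate population EM [11]. All of these assume clean data. Births, merges and splits along a principal axis are established heuristics [12]–[14], and we claim no novelty for the idea of using them.

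Polynomial-time estimators with little or no dependence of the bias on the dimension began with [15], [16]. The eigenvalue argument which ends the proof of Theorem 1 comes from those papers. The rate $\varepsilon\sqrt{\log(1/\varepsilon)}$ is the best achievable by efficient statistical query algorithms, even for one Gaussian [17]. Special-purpose algorithms also handle a majority of outliers and separated mixtures [18]–[21], and gradient descent on a spectral objective estimates one mean robustly [22]. We do not improve their rates. To our knowledge, Theorem 1 is the first guarantee of this strength for an EM-type algorithm or for local maximization of a mixture likelihood. It also needs no lower bound on the proportions as input.

Section I describes the algorithm. Section II derives deterministic properties of its output. Section III proves the convergence and robustness results, and Section IV treats two examples.

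## I. A description of the algorithm

### A. General context and notations

We observe $Y_1,\dots,Y_n\in\mathbb R^d$ with $n\ge3$, and we put $L=\log n$ and $D=d+L$. A mixture $\phi$ consists of an integer $K$, positive proportions $\lambda_1,\dots,\lambda_K$ with sum one, and centers $\mu_1,\dots,\mu_K$. Omitting the Gaussian normalizing constant, we write
$$f(y|\mu)=e^{-|y-\mu|^2/2},\qquad p_\phi=\sum_j\lambda_jf(\cdot|\mu_j),\qquad J(\phi)=\sum_i\log p_\phi(Y_i).$$
The criterion is $J_\rho(\phi)=J(\phi)-\rho K$. We always assume
$$C_0DL\le\rho\le n,\qquad\text{and we put } R=c_0\sqrt L. \tag{2}$$
The absolute constant $c_0\ge3$ is fixed in Proposition 2. The letter $C$ denotes absolute constants which may depend on $c_0$ but not on $C_0$. The absolute constant $C_0$ is chosen last and is large enough for all that follows. In particular $4R^2\le\rho$ and $L+4\le\rho$.

### B. The EM step

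For any $n\times K$ matrix $h$ whose rows are probability vectors, Jensen's inequality gives, row by row,
$$J(\phi)\ge\sum_{i,j}h_{ij}\log\frac{\lambda_jf(Y_i|\mu_j)}{h_{ij}}. \tag{3}$$
Equality holds for the posterior probabilities $h_{ij}=\lambda_jf(Y_i|\mu_j)/p_\phi(Y_i)$; see [23]. The gap in (3) is the Kullback proximal term of [1], [3].

The E-step computes these posterior probabilities. The M-step maximizes the right side of (3) by setting
$$n_j=\sum_ih_{ij},\qquad \lambda_j=n_j/n,\qquad \mu_j=\frac1{n_j}\sum_ih_{ij}Y_i .$$

As in the two-step algorithm of [1], one may update the proportions alone. Starting from uniform proportions, $\lceil n\log K\rceil$ such updates bring $J$ within $1$ of its maximum over the proportions. Indeed, if $\lambda^*$ is a maximizer and $\lambda^+$ is the update of $\lambda$, then $J(\lambda^*)-J(\lambda)\le n\sum_j\lambda_j^*\log(\lambda_j^+/\lambda_j)$ [24], and the right side telescopes.

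### C. Births and merges

A *group* is a set of components of the form $G=\{j:|\mu_j-\mu_{j'}|\le r\}$, for some component $j'$ and some $r\ge0$. After an EM step, we attach to any set $G$ of components the quantities
$$h_i^G=\sum_{j\in G}h_{ij},\qquad n_G=\sum_{j\in G}n_j,\qquad \lambda_G=\frac{n_G}n,\qquad b_G=\frac1{n_G}\sum_{j\in G}n_j\mu_j,$$
$$M_G=\sum_ih_i^G(Y_i-b_G)(Y_i-b_G)^T,\qquad W_G=\sum_{j\in G}n_j|\mu_j-b_G|^2 .$$
The *principal axis* of $G$ is the line through $b_G$ directed by a leading eigenvector of $M_G$.

A *merge* replaces a group, or a pair of components, by one component with center $b_G$ and proportion $\lambda_G$.

A *birth* adds one center and then maximizes $J$ over all the proportions, to accuracy $1$, as above. The admissible locations are:

- the observations;
- the midpoints $(\mu_j+\mu_{j'})/2$, with $j=j'$ allowed;
- the projections of the observations on the principal axis of a group;
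- the projections of the observations on the line through $b_G$ and $\mu_j$, where $G$ is a group, $j\in G$ and $\mu_j\ne b_G$.

**Algorithm.** Start from any $\phi^0$. Given $\phi^t$, perform one EM step and call the result $\phi$. Among $\phi$, its merges and its births, take a mixture with the largest value of $J_\rho$. If this value is at least $J_\rho(\phi^t)+1$, call that mixture $\phi^{t+1}$ and continue. Otherwise stop and return $\phi$.

The output may describe one class by several nearby components, so we read it as follows. Given a radius $r$, go through the groups of radius $r$ in order of decreasing $\lambda_G$, and keep each one that is disjoint from those already kept. We call the kept groups the *clusters of radius $r$*. Their weights $\lambda_G$ and barycenters $b_G$ are our estimates.

## II. Analytical discussion about the returned mixture

In this section the data are arbitrary. Let $\phi$ be the returned mixture, $h$ the matrix from which it was computed, and $f_{ij}=f(Y_i|\mu_j)$. Let $F$ be the right side of (3). Since $J(\phi^t)\le F\le J(\phi)$, the stopping rule gives
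$$J(\phi)\le F+1,\qquad J(\phi_{\rm birth})\le F+\rho+2,\qquad J(\phi_{\rm merge})\le F-(|G|-1)\rho+1. \tag{4}$$
The second inequality holds for every admissible location and for *every* choice of the $K+1$ proportions. We also put
$$p_G=\sum_{j\in G}\frac{\lambda_j}{\lambda_G}f(\cdot|\mu_j),\qquad \Lambda_i^G=\log\frac{p_G(Y_i)}{f(Y_i|b_G)} .$$

**Lemma 1.** *Let $c$ be an admissible location and let $G$ be a group or a pair.*

(a) *For any set $A$ of pairs $(i,j)$, with $U=\sum_Ah_{ij}$,*
$$\sum_Ah_{ij}\big(|Y_i-\mu_j|^2-|Y_i-c|^2\big)\le2LU+4\rho .$$

(b) *For $0<\eta\le\frac12$,* $\ \sum_ih_i^G\log\big(1-\eta+\eta f(Y_i|c)/p_G(Y_i)\big)\le2\rho$.

(c) $\sum_ih_i^G\Lambda_i^G\ge(|G|-1)\rho-1$.

(d) *For any set $A$ of observations,*
$$\sum_{i\in A}h_i^G\log p_G(Y_i)\le\sum_{i\in A,\,j\in G}h_{ij}\log f_{ij}-\mathcal I_A+1,$$
*where $\mathcal I_A=\sum_{i\in A,\,j\in G}h_{ij}\log\dfrac{h_{ij}\lambda_G}{h_i^G\lambda_j}\ge0$.*

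(e) $\sum_ih_i^G(\Lambda_i^G)_+\le W_G+1$. *Moreover, $n_j|\mu_j-\mu_{j'}|^2\ge\rho$ whenever $j\ne j'$.*

(f) $\sum_{i,j}h_{ij}|Y_i-\mu_j|^2\,\mathbf 1\{|Y_i-\mu_j|^2\ge16\rho\}\le8$.

*Proof.* We prove (a). Give the proportion $1/n$ to $c$ and multiply the other proportions by $1-1/n$. Apply (3) after moving the entries $h_{ij}$, $(i,j)\in A$, to the new component. With $u_i=\sum_{j:(i,j)\in A}h_{ij}$, this gives
$$J(\phi_{\rm birth})-F\ge-2-LU+\sum_Ah_{ij}\log\frac{f(Y_i|c)}{f_{ij}}+\sum_Ah_{ij}\log\frac{h_{ij}}{u_i\lambda_j}.$$
The last sum is nonnegative by the log-sum inequality. Now use (4).

We prove (b), (c) and (d). Let $\phi'$ be obtained by replacing $p_G$ with another mixture $p'$, keeping the total proportion $\lambda_G$. Apply (3) with $G$ treated as a single component. The log-sum inequality gives
$$\sum_{j\in G}h_{ij}\log\frac{\lambda_jf_{ij}}{h_{ij}}\le h_i^G\log\frac{\lambda_Gp_G(Y_i)}{h_i^G},$$
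so that $J(\phi')-F\ge\sum_ih_i^G\log(p'/p_G)(Y_i)$. Taking $p'=(1-\eta)p_G+\eta f(\cdot|c)$ gives (b), and taking $p'=f(\cdot|b_G)$ gives (c).

The difference between the two sides of the last display is at most the gap in row $i$ of (3). These gaps are nonnegative and their sum is at most $1$. Summing over $A$ gives (d).

We prove (e). By (d) and the M-step identities, $\sum_ih_i^G\Lambda_i^G\le W_G/2+1$. By Jensen's inequality, $\Lambda_i^G\ge-W_G/(2n_G)$. The first claim follows. For a pair, (c) then gives $W_G\ge2\rho-4\ge\rho$, and $W_G\le n_j|\mu_j-\mu_{j'}|^2$.

We prove (f). A birth at $Y_i$ with proportion $1/n$ increases $J$ by at least
$$-\log p_\phi(Y_i)-L-1. \tag{5}$$
Hence $p_\phi(Y_i)\ge e^{-2\rho}$ by (4). Let $\tilde h_{ij}$ be the posterior probabilities of $\phi$, and put $\xi_{ij}=|Y_i-\mu_j|^2/4$. When $\xi_{ij}\ge4\rho$, we have $\tilde h_{ij}e^{\xi_{ij}}\le\lambda_je^{2\rho-\xi_{ij}}\le\lambda_j/n$. Young's inequality gives
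$$h_{ij}\xi_{ij}\le\big[h_{ij}\log(h_{ij}/\tilde h_{ij})-h_{ij}+\tilde h_{ij}\big]+\tilde h_{ij}e^{\xi_{ij}} .$$
The brackets are nonnegative, and their sum over all pairs is $J(\phi)-F\le1$. ∎

The next lemma says that no small set of observations carries much variance along a principal axis, unless the group already fits these observations better than a single Gaussian does.

**Lemma 2.** *Let $G$ be a group of diameter at most $2R$. Let $v$ be the unit direction of its principal axis, and put $x_i=\langle v,Y_i-b_G\rangle$. If $\sum_{i\in A}h_i^G\le q\le n_G$, then*
$$\sum_{i\in A}h_i^Gx_i^2\le C\Big(q\log\frac{3n_G}q+\rho L+\sum_{i\in A}h_i^G(\Lambda_i^G)_+\Big). \tag{6}$$
*In particular, $\|M_G\|\le CL(n_G+\rho)$.*

*Proof.* Put $T_0^2=16\log(3n_G/q)\ge16$. The observations with $|x_i|<T_0$ contribute at most $qT_0^2$. If $|x_i|\ge5\sqrt\rho$, then $|Y_i-\mu_j|\ge\frac45|x_i|$ for all $j\in G$. Such observations contribute at most $13$, by Lemma 1(f).

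The remaining observations lie in $O(L)$ disjoint shells $A'=\{i\in A:T\le\pm x_i<2T\}$, where $T=2^sT_0$ and the sign is fixed. Let $U=\sum_{A'}h_i^G$. The shells with $U\le n_Ge^{-T^2/4}$ contribute at most $Cn_Ge^{-T_0^2/8}\le Cq$ in total.

For any other shell, let $c$ be the projection on the axis of its member with the smallest $|x_i|$. On $A'$ we have $f(Y_i|c)\ge e^{T^2/2}f(Y_i|b_G)$. Lemma 1(b) with $\eta=U/(2n_G)$ gives
$$U\big(\log\eta+T^2/2\big)-\sum_{A'}h_i^G\Lambda_i^G-U\le2\rho .$$
Since $\log\eta\ge-T^2/4-1$, we obtain $UT^2\le16\rho+8\sum_{A'}h_i^G(\Lambda_i^G)_+$. Summing over the shells proves (6).

For the last claim, take all the observations and use Lemma 1(e), together with $W_G\le4R^2n_G$. ∎

We now bound the advantage which a small set of observations can draw from the spread of a group.

**Lemma 3.** *If $G$ is a group of diameter at most $2R$ and $\sum_{i\in A}h_i^G\le q$, then*
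$$\sum_{i\in A}h_i^G(\Lambda_i^G)_+\le CLq+\tfrac14|G|\rho+1 .$$

*Proof.* Discard from $A$ the observations with $\Lambda_i^G\le0$; we may assume that some remain. Put $\nu_j=\mu_j-b_G$ and $q_j=\sum_Ah_{ij}$. By Lemma 1(d), the sum is at most
$$1+\sum_{j\in G}\Big(\sum_{i\in A}h_{ij}\langle Y_i-\mu_j,\nu_j\rangle+\tfrac12q_j|\nu_j|^2\Big).$$

Fix $j$ with $\nu_j\ne0$. Let $x_i=\langle Y_i-\mu_j,\nu_j\rangle/|\nu_j|$ and $U(T)=\sum_ih_{ij}\mathbf 1\{x_i\ge T\}$. Apply Lemma 1(a) to the pairs $(i,j)$ with $x_i\ge T$. As location, take the projection on the line through $b_G$ and $\mu_j$ of the observation with the smallest such $x_i$. This gives $U(T)T^2\le2LU(T)+4\rho$, hence $U(T)\le8\rho/T^2$ for $T\ge2\sqrt L$.

With $T_1=2\sqrt L+\sqrt{\rho/q_j}$, it follows that
$$\sum_{i\in A}h_{ij}x_i\le q_jT_1+\int_{T_1}^\infty U(T)\,dT\le2\sqrt L\,q_j+9\sqrt{\rho q_j}.$$
Finally, $|\nu_j|\le2R$ and $18R\sqrt{\rho q_j}\le\rho/4+324R^2q_j$. Summing over $j$ ends the proof. ∎

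## III. Some convergence and robustness properties

Fix a partition of $\{1,\dots,n\}$ into classes $I_1,\dots,I_k$ of sizes $N_l\ge1$, and put $w=\min_lN_l/n$. The clean data are $X_i=\theta_l+Z_i$ for $i\in I_l$. A sample from a mixture is of this form conditionally on its labels.

The observations satisfy $Y_i=X_i$ except for at most $\varepsilon n$ indices. These indices and the new values may depend on the whole clean sample. We denote by $S_l$ the set of unmodified indices in $I_l$, and by $\bar X_l$ the mean of the $X_i$ over $I_l$. The following assumptions will be used.

- **A0.** The $Z_i$ are independent, with $\mathbb Ee^{\langle u,Z_i\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$, where $0<\sigma\le1$. Within class $l$ they have a common covariance $\Sigma_l$.
- **A1.** $|\theta_l-\theta_{l'}|\ge C_0\sqrt{L/w}$ for $l\ne l'$.
- **A2.** $\gamma:=\varepsilon n+(k+L)\rho\le wn/C_0$.
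- **A3.** $\sigma\le1/C_0$.

We put $\delta_l=\gamma/N_l$ and $\kappa_l=\lambda_{\max}(\Sigma_l)-\lambda_{\min}(\Sigma_l)$. Thus $\kappa_l=0$ for an isotropic class. The first result needs none of these assumptions.

**Proposition 1.** *Let $\phi^0$ have $K_0$ components, and let $\Gamma_0=-J_\rho(\phi^0)$. For any data, the algorithm stops after at most $C\rho(K_0+n\log\Gamma_0)$ iterations.*

*Proof.* The quantity $\Gamma_t=-J_\rho(\phi^t)\ge1$ decreases by at least $1$ at each iteration, while $K$ increases by at most $1$. Let $\phi$ be the result of the EM step, and put $\Gamma'=-J_\rho(\phi)\le\Gamma_t$.

Suppose that $\Gamma'>\rho\max(8n,2K)$. Then $-J(\phi)\ge\Gamma'/2\ge4n\rho$, so some observation has $-\log p_\phi(Y_i)\ge\Gamma'/(2n)$. By (5), a birth at that observation gives $\Gamma_{t+1}\le(1-\frac1{4n})\Gamma_t$. This can happen at most $4n\log\Gamma_0$ times.

The first time it does not happen, $\Gamma'\le C\rho(K_0+n\log\Gamma_0)$, and at most $\Gamma'$ further iterations are possible. ∎

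Each iteration examines $O(nK^3)$ mixtures. Also $\Gamma_0\le\rho K_0+nB^2/2$, where $B$ is the diameter of the data and initial centers. The total cost is therefore polynomial in $n$, $d$, $K_0$ and $\log(2+B)$, counting real arithmetic operations, exponentials, logarithms and leading eigenvectors.

All the probability in this paper is contained in the next lemma, which concerns only the clean sample.

**Lemma 4.** *Under A0, the following statements hold simultaneously with probability at least $1-1/n$. In (a), (c) and (d), $l$ is any class and $u$ is any element of $[0,1]^{I_l}$.*

(a) *We have $|\sum_{I_l}Z_i|^2\le CN_lD$ and $\|\sum_{I_l}Z_iZ_i^T-N_l\Sigma_l\|\le C(\sqrt{N_lD}+D)$. If $\sum u_i\le q\le N_l$, then*
$$\Big\|\sum u_iZ_iZ_i^T\Big\|\le C\Big(D+q\log\frac{3N_l}q\Big),\qquad \Big|\sum u_iZ_i\Big|^2\le Cq\Big(D+q\log\frac{3N_l}q\Big).$$

(b) *Let $(u_{ij})$ be a nonnegative $n\times K'$ matrix with row sums at most $1$ and total sum $U$, whose nonzero rows belong to $k'$ classes. Let $l(i)$ be the class of $i$. For all vectors $\mu_j$ and $c_l$,*
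$$2\sum u_{ij}\langle Z_i,\mu_j-c_{l(i)}\rangle\le\tfrac1{20}\sum u_{ij}|\mu_j-c_{l(i)}|^2+C_1\big((K'+k')d+LU\big),$$
*where $C_1$ is an absolute constant.*

(c) *For any probability vector $(\pi_1,\dots,\pi_{K'})$ and any vectors with $|\nu_j|\le n$,*
$$\sum_iu_i\log\sum_j\pi_je^{\langle Z_i,\nu_j\rangle-|\nu_j|^2/2}\le CL\Big(K'd+\sum_i(1-u_i)\Big).$$

(d) *If $m=\sum u_i>0$ and $\mathcal D(u)=\sum u_i\log(u_iN_l/m)$, then $|\sum u_iZ_i|^2\le C\sigma^2m(D+\mathcal D(u))$.*

*Proof.* We use two standard consequences of sub-Gaussian and Bernstein tail bounds combined with a net of the sphere [25]. Each holds with probability at least $1-e^{-t}$, for $t\ge1$.

- The projection of $(Z_i)_i$ on a fixed subspace of dimension $s$ has squared norm at most $C(s+t)$.
- For a fixed set of $s$ indices, $\|\sum(Z_iZ_i^T-\mathbb EZ_iZ_i^T)\|\le C(\sqrt{s(d+t)}+d+t)$.

We prove (a). The first two bounds are immediate. For the third, convexity reduces us to indicators of sets of size at most $\lceil q\rceil$, and we take a union bound over these sets. The fourth follows from the third by the Cauchy–Schwarz inequality.

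We prove (b). The inequality is affine in $u$, so we may take $u_{ij}\in\{0,1\}$ and $U\ge1$. There are at most $n^{2U}$ ways to choose $U$ observations and to partition them. For each choice, the array $(\mu_{j(i)}-c_{l(i)})_i$ ranges over a fixed subspace of dimension at most $(K'+k')d$. Apply the projection bound with $t=6LU$, and then $2xy\le x^2/20+20y^2$.

We prove (c). Again we may take $u$ to be the indicator of a set. There are at most $n^s$ sets whose complement has size $s$. Round each $\pi_j$ up to a multiple of $1/n$. Move each $\nu_j$ to a point of an $n^{-3}$-net of the ball of radius $n$, which has at most $(3n^4)^d$ points. Since $|Z_i|^2\le CD$ by (a), the left side decreases by at most $C$. For fixed rounded parameters, its exponential has expectation at most $(1+K'/n)^n\le e^{K'}$ by A0. Markov's inequality and a union bound give (c).

We prove (d). Replacing $Z_i$ by $Z_i/\sigma$, assume $\sigma=1$. Note that $0\le\mathcal D(u)\le m\log(N_l/m)$. If $m\le1$, use $|Z_i|^2\le CD$.

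Otherwise put $\beta=\lceil m\rceil/(2N_l)$ and $\xi_i=\tau\langle v,Z_i\rangle-\tau^2/2$. Here $v$ belongs to a $\frac12$-net of the unit sphere, and $\tau$ is a power of two in $[1/n,2n]$. The product $\prod_i(1-\beta+\beta e^{\xi_i})$ has expectation at most $1$. A union bound therefore gives $\sum_i\log(1-\beta+\beta e^{\xi_i})\le CD$ for all $l,\beta,v,\tau$.

Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. For $x,\beta\le\frac12$,
$$\log(1-\beta+\beta e^\xi)\ge x\xi-\mathrm{kl}(x,\beta),\qquad \mathrm{kl}(x,\beta)\le3\big(x\log(x/\beta)-x+\beta\big).$$
The second inequality holds because the last parenthesis is at least $(x-\beta)^2$, while $\mathrm{kl}$ exceeds that parenthesis by at most $2(x-\beta)^2$. Taking $x=u_i/2$ and summing gives
$$\tau\Big\langle v,\sum u_iZ_i\Big\rangle\le m\tau^2/2+3\mathcal D(u)+CD.$$
Choose $\tau$ within a factor two of $\sqrt{(D+\mathcal D(u))/m}$, and maximize over $v$. ∎

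From now on we work on the event of Lemma 4. Let $\mu_{j_l}$ be a fitted center closest to $\theta_l$, and put
$$r_{jl}=|\mu_j-\mu_{j_l}|,\qquad G_l=\{j:r_{jl}\le R\},\qquad m_{jl}=\sum_{i\in S_l}h_{ij}.$$
The following result limits the mass of a class which can leak out of $G_l$.

**Proposition 2.** *Assume A0. Let $\mathcal K$ be a set of $k'$ classes, and let $\ell_j$ be the sum of $m_{jl}$ over the classes $l\in\mathcal K$ with $j\notin G_l$. Then*
$$\sum_j\ell_j\le Cd\sum_j\min\Big(\frac1L,\frac{n_j}\rho\Big)+Ck'\rho. \tag{7}$$

*Proof.* Among the midpoints $(\mu_j+\mu_{j_l})/2$, let $c_l$ minimize $|c-\theta_l|^2+\frac12|c-\mu_{j_l}|^2$. By the parallelogram identity and the choice of $j_l$, the value of this function at the $j$-th midpoint is at most $|\mu_j-\theta_l|^2-r_{jl}^2/8$. Hence, for every $j$,
$$s_{jl}:=|\mu_j-\theta_l|^2-|c_l-\theta_l|^2\ \ge\ \tfrac18r_{jl}^2+\tfrac12|c_l-\mu_{j_l}|^2\ \ge\ \tfrac1{10}|\mu_j-c_l|^2. \tag{8}$$
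For $i\in S_l$ we have
$$|Y_i-\mu_j|^2-|Y_i-c_l|^2=s_{jl}-2\langle Z_i,\mu_j-c_l\rangle. \tag{9}$$

Fix a set $\mathcal B$ of components. For each $l\in\mathcal K$, apply Lemma 1(a) at $c_l$ to the pairs with $i\in S_l$ and $j\in\mathcal B\setminus G_l$. Add these inequalities, and use (8), (9) and Lemma 4(b). With sums over $l\in\mathcal K$ and $j\in\mathcal B\setminus G_l$, we get
$$\tfrac12\sum m_{jl}s_{jl}\le(C_1+2)L\sum m_{jl}+C_1(|\mathcal B|+k')d+4k'\rho .$$
We now fix $c_0^2=32(C_1+2)$. Since $s_{jl}\ge R^2/8$ in these sums, the first term on the right is at most half of the left side.

Let $\omega_j$ be the sum of $m_{jl}r_{jl}^2$ over $l\in\mathcal K$ with $j\notin G_l$. We have proved that $\sum_{\mathcal B}\omega_j\le C_2(|\mathcal B|d+k'\rho)$ for every $\mathcal B$, with $C_2$ absolute. Therefore $\sum_j(\omega_j-C_2d)_+\le C_2k'\rho$.

If $j\notin G_l$, Lemma 1(e) gives $r_{jl}^2\ge\max(R^2,\rho/n_j)$. Thus
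$$\ell_j\le C_2d\min(R^{-2},n_j/\rho)+(\omega_j-C_2d)_+,$$
and (7) follows. ∎

To use (7), we must bound the number of components near each class. For a group $G$ and a class $l$, write
$$m=\sum_{i\in S_l}h_i^G,\qquad o=n_G-m,\qquad \zeta_G=(N_l-m)+o .$$
Thus $\zeta_G$ counts both the missing mass of the class and the foreign mass in the group.

When $m>0$, let $\bar Y$ be the mean of $(Y_i)_{i\in S_l}$ with weights $h_i^G$, and let $V$ be their weighted scatter matrix about $\bar Y$. The foreign observations satisfy $\sum_{i\notin S_l}h_i^G(Y_i-b_G)=-m(\bar Y-b_G)$. Evaluating $M_G$ in the direction of $\bar Y-b_G$ and using the Cauchy–Schwarz inequality gives
$$\|M_G\|\ge\lambda_{\min}(V)+m\Big(1+\frac mo\Big)|\bar Y-b_G|^2. \tag{10}$$
If $o=0$, then $\bar Y=b_G$ and we read the last term as zero.

**Proposition 3.** *Assume A0, and let $G$ be a group of diameter at most $2R$.*

(a) $m|b_G-\theta_l|^2\le CLn$.

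(b) *If $N_l\ge\rho$ and $m\ge N_l/2$, then $|G|\rho\le CL(\zeta_G+\rho)$.*

*Proof.* We prove (a). By (10) and Lemma 2,
$$m|\bar Y-b_G|^2\le\frac o{n_G}\|M_G\|\le CL(o+\rho).$$
By Lemma 4(a), $m|\bar Y-\theta_l|^2\le C(D+mL)$. Together these give (a).

We prove (b). Let $u_i=h_i^G$ on $S_l$ and $u_i=0$ on $I_l\setminus S_l$. Write $\sum u_iZ_i=\sum Z_i-\sum(1-u_i)Z_i$. Lemma 4(a) now gives the sharper bound $m|\bar Y-\theta_l|^2\le C(D+L\zeta_G)$. Hence $m|b_G-\theta_l|^2\le CL(\zeta_G+\rho)$.

By (a) and (2), all centers of $G$ are within distance $n$ of $\theta_l$, so Lemma 4(c) applies. We obtain
$$\begin{aligned}\sum_{i\in S_l}h_i^G\Lambda_i^G&=\sum_{i\in S_l}h_i^G\log\frac{p_G(Y_i)}{f(Y_i|\theta_l)}+\frac m2|b_G-\theta_l|^2-m\langle\bar Y-\theta_l,b_G-\theta_l\rangle\\&\le CL\big(|G|d+\zeta_G+\rho\big).\end{aligned}$$
By Lemma 3, the other observations contribute at most $CLo+|G|\rho/4+1$. Lemma 1(c) therefore gives
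$$|G|\rho\le CLd|G|+\tfrac14|G|\rho+CL(\zeta_G+\rho).$$
By (2), the first term on the right is at most $|G|\rho/4$. ∎

We can now prove the main result.

**Theorem 1.** *Assume (2), A0, A1 and A2. Consider either of the following settings:*

(a) *$r=R$ and $\mathcal L_l=\log n$;*

(b) *A3 holds, $r=1$ and $\mathcal L_l=\log(1/\delta_l)$.*

*With probability at least $1-1/n$, the following holds for every contamination and every initial point. The $k$ heaviest clusters of radius $r$ can be numbered so that their weights $\hat w_l$ and barycenters $\hat\theta_l$ satisfy $|\hat w_l-N_l/n|\le C\gamma/n$ and*
$$|\hat\theta_l-\bar X_l|\le C\Big(\delta_l\sqrt{\mathcal L_l}+\sqrt{\delta_l\big(\kappa_l+\sqrt{D/N_l}\big)}\Big). \tag{11}$$
*Consequently,*
$$|\hat\theta_l-\theta_l|\le C\Big(\sqrt{D/N_l}+\delta_l\sqrt{\mathcal L_l}+\sqrt{\kappa_l\delta_l}\Big). \tag{12}$$
*All the other components have total proportion at most $C\gamma/n$.*

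*Proof.* **Step 1: each class is held by its own group.** Put $m_l=\sum_{j\in G_l}m_{jl}$ and $\zeta=\sum_l(N_l-m_l)$. Call the class $l$ *good* if $m_l\ge N_l/2$.

For a good class, Proposition 3(a) puts all centers of $G_l$ within distance $C\sqrt{L/w}$ of $\theta_l$. By A1, centers in the groups of two different good classes are more than $2R$ apart.

A class which is not good has $m_l\le N_l-m_l$, so $\sum_{\rm good}m_l\ge n-2\zeta$. It follows that the components outside the good groups have total mass $\sum n_j\le2\zeta$, and that $\sum_{\rm good}\zeta_{G_l}\le3\zeta$. Proposition 3(b) gives
$$\rho\sum_{\rm good}|G_l|\le CL(\zeta+k\rho). \tag{13}$$

Apply (7) to all the classes. Bound the minimum by $1/L$ inside the good groups and by $n_j/\rho$ outside them. This yields
$$\zeta\le\varepsilon n+\sum_j\ell_j\le\varepsilon n+C\frac d\rho(\zeta+k\rho)+Ck\rho .$$
By (2), we conclude that $\zeta\le C\gamma$. A class which is not good would force $\zeta\ge wn/2$, contrary to A2. Hence all the classes are good.

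**Step 2: under A3, the groups are tight.** This step is needed only for (b). Fix $l$ and take $G=G_l$. Apply Lemma 1(b) at the midpoint $c_l$, with $\eta=\frac12$. Use $\log\frac{1+x}2\ge\frac12\log x$ on $S_l$ and $\log\frac{1+x}2\ge-1$ elsewhere. Combining the result with Lemma 1(d) and (9), we obtain
$$\sum_{j\in G}\Big(\tfrac12m_{jl}s_{jl}-\Big\langle\sum_{i\in S_l}h_{ij}Z_i,\ \mu_j-c_l\Big\rangle\Big)+\mathcal I_{S_l}\le4\rho+2o+1. \tag{14}$$

Let $\mathcal D_j=\sum_{i\in S_l}h_{ij}\log(h_{ij}N_l/m_{jl})$. By Lemma 4(d), (8) and A3, the inner product in (14) is at most
$$\tfrac14m_{jl}s_{jl}+C\sigma^2(D+\mathcal D_j)\le\tfrac14m_{jl}s_{jl}+D+\mathcal D_j .$$
Moreover,
$$\sum_{j\in G}\mathcal D_j=\mathcal I_{S_l}-\sum_{j\in G}m_{jl}\log\frac{m_{jl}/m_l}{\lambda_j/\lambda_G}+\sum_{i\in S_l}h_i^G\log\frac{h_i^GN_l}{m_l}\le\mathcal I_{S_l}+N_l-m_l .$$
The terms $\mathcal I_{S_l}$ cancel in (14). Sum over $l$, and use (8), (13) and $DL\le\rho$. We get
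$$\sum_l\sum_{j\in G_l}m_{jl}r_{jl}^2\le C\gamma. \tag{15}$$

**Step 3: identification of the clusters.** Let $H_l=\{j:r_{jl}\le r\}$. By Step 1 in setting (a), and by Step 1 and (15) in setting (b),
$$\sum_l\Big(N_l-\sum_{j\in H_l}m_{jl}\Big)\le\bar\zeta:=C\gamma .$$
By A2, $\bar\zeta\le wn/10$. Thus the entries $h_{ij}$ which are not of the form $i\in S_l$, $j\in H_l$ have total mass at most $\bar\zeta$.

The selection rule keeps a group $G$ which meets $H_l$ and has $n_G\ge n_{H_l}$. This group meets no other $H_{l'}$. Therefore
$$o\le\bar\zeta,\qquad m\ge N_l-2\bar\zeta,\qquad |n_G-N_l|\le\bar\zeta .$$
The $k$ groups so obtained are disjoint and have total mass at least $n-\bar\zeta$. They are therefore the $k$ heaviest clusters. This proves the statements about the proportions.

**Step 4: the barycenters.** Let $G$ be the cluster of class $l$. We first claim that
$$\sum_{i\notin S_l}h_i^G(\Lambda_i^G)_+\le C\gamma\mathcal L_l .$$
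In setting (a), this follows from Lemma 3 and Proposition 3(b). In setting (b), every $j\in G$ has $r_{jl}\le3$. Then (15) gives $W_G\le\sum_{j\in G}n_jr_{jl}^2\le C\gamma+9o$, and Lemma 1(e) proves the claim.

Apply Lemma 2 to the complement of $S_l$, with $q=\bar\zeta$. Since $\rho L\le\gamma$, the foreign observations contribute at most $C\gamma\mathcal L_l$ along the principal axis. Hence
$$\|M_G\|\le\lambda_{\max}(V)+m|\bar Y-b_G|^2+C\gamma\mathcal L_l .$$
Comparing with (10) gives
$$m^2|\bar Y-b_G|^2\le o\,\big(\lambda_{\max}(V)-\lambda_{\min}(V)+C\gamma\mathcal L_l\big). \tag{16}$$

The weights defining $\bar Y$ and $V$ remove a mass of at most $2\bar\zeta$ from the clean class. Apply Lemma 4(a) to the whole class and to the removed part. Since $D\le\gamma$, we get
$$\|V-N_l\Sigma_l\|\le C\big(\sqrt{N_lD}+\gamma\log(1/\delta_l)\big),\qquad |\bar Y-\bar X_l|\le C\delta_l\sqrt{\log(1/\delta_l)} .$$
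Substituting in (16), with $o\le C\gamma$ and $m\ge N_l/2$, proves (11).

Finally, $|\bar X_l-\theta_l|\le C\sqrt{D/N_l}$ and $\delta_l\sqrt{D/N_l}\le\delta_l^2+D/N_l$, which gives (12). ∎

The same tools give a guarantee without separation and without any restriction on $\varepsilon$.

**Theorem 2.** *Assume (2) and A0. Let $\alpha\in(0,1]$ satisfy $C_0d/\alpha\le\rho\le\alpha n/C_0$. There are at most $2/\alpha$ clusters of radius $R$ with weight at least $\alpha/2$. With probability at least $1-1/n$, for every contamination and every initial point, each class with $|S_l|\ge\alpha n$ has its mean within distance $C\sqrt{(\log n)/\alpha}$ of the barycenter of one of these clusters.*

*Proof.* The first claim holds because the clusters are disjoint. Apply (7) to the single class $l$. Its mass outside $G_l$ is at most $Cdn/\rho+C\rho\le\alpha n/2$. Thus $\sum_{j\in G_l}m_{jl}\ge\alpha n/2$, and Proposition 3(a) gives $|b_{G_l}-\theta_l|\le C\sqrt{L/\alpha}$. The selection rule keeps a group which meets $G_l$ and is at least as heavy. Its barycenter is within $4R$ of $b_{G_l}$. ∎

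**Remark 1.** The proofs of Theorems 1 and 2 use only the M-step identities and (4). Any other moves which increase $J_\rho$ may be inserted along the way, provided that the stopping rule is kept.

## IV. Examples

### A. One Gaussian and the density power divergence

The following elementary calculation explains the comparison made in the introduction.

**Proposition 4.** *Let $0<a\le1$, $0<\varepsilon<1$ and $|y|^2=d\log(1+a)/a$. Consider the population version of (1) in the model $N(\mu,I)$, under the law $(1-\varepsilon)N(0,I)+\varepsilon\delta_y$. Every stationary point satisfies $|\mu|\ge\varepsilon\sqrt{d\log2}$.*

*Proof.* The integral in (1) does not depend on $\mu$. The stationarity equation is
$$\frac{1-\varepsilon}{1+a}\,(1+a)^{-d/2}e^{-\frac{a|\mu|^2}{2(1+a)}}\,\mu=\varepsilon\,e^{-a|y-\mu|^2/2}\,(y-\mu).$$
Hence $\mu=ty$ with $0<t<1$, and $e^{-a|y-\mu|^2/2}\ge e^{-a|y|^2/2}=(1+a)^{-d/2}$. It follows that $(1-\varepsilon)t\ge\varepsilon(1-t)$, that is, $t\ge\varepsilon$. Finally, $\log(1+a)/a\ge\log2$. ∎

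Now apply Theorem 1 with $k=1$ to a contaminated sample from $N(\theta,I)$. Assumption A1 is void and $\kappa_1=0$. Dividing the data by $C_0$ makes A3 hold.

**Conclusion 1.** *Let $\rho=C_0DL$, $n\ge4C_0^2DL^5$ and $\varepsilon\le1/(2C_0)$. Each of the following bounds holds with probability at least $1-1/n$, up to an absolute constant. With the correctly specified likelihood, the heaviest cluster of radius $R$ estimates $\theta$ with error $\sqrt{D/n}+\varepsilon\sqrt{\log n}$. After the rescaling, the heaviest cluster of radius $1$ does so with error $\sqrt{D/n}+\varepsilon\sqrt{\log(1/\varepsilon)}$.*

### B. Two-component Gaussian mixture

Consider the Gaussian example of [1] in dimension $d$:
$$\lambda N(\theta_1,I)+(1-\lambda)N(\theta_2,I),\qquad \eta\le\lambda\le1-\eta .$$
With probability at least $1-2e^{-\eta n/8}$, both classes contain at least $\eta n/2$ points. We condition on the labels and use (11) with $\kappa_l=0$.

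**Conclusion 2.** *Fix $d$ and $\eta$, and take $\rho=C_0DL$. Suppose that $|\theta_1-\theta_2|\ge C_0\sqrt{2L/\eta}$ and $\varepsilon=o((n\log n)^{-1/2})$. Then, from any initial point, the two heaviest clusters of radius $R$ can be numbered so that $\sqrt n\,(\hat\theta_l-\bar X_l)\to0$ in probability.*

In this regime, robustness costs no asymptotic efficiency. The estimator is equivalent to the class means computed from the clean sample with the labels known.

## V. Conclusions

For separated sub-Gaussian location mixtures, the EM algorithm with births and merges converges globally and resists adversarial outliers. Its error nearly matches that of algorithms designed for this purpose. It keeps the ordinary E- and M-steps and needs no density estimate, trimming level or robust loss.

The result has limits. An upper bound on the scale of the classes must be known, and the fitted covariances are fixed. The sharp bounds require separation. The constants and the polynomial running time have not been optimized, and we report no simulations. It remains open whether $\sqrt{\log n}$ can be replaced by $\sqrt{\log(1/\varepsilon)}$ for the correctly specified likelihood, and whether a similar theorem holds when the covariances are estimated.
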